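# Almost Linear Charity Suffices for Exact Envy-Freeness under Additive, Polynomially Bounded Integer Utilities

Claude

*Autonomous unpublished manuscript*

## Abstract

Envy-free allocations of indivisible goods are common in practice, but most explanations of this fact assume that utilities are random or that agents differ substantially. We show that bounded precision is enough, provided that a few goods may stay unallocated. If $n$ agents have additive utilities with values in $\{0,\dots,V\}$, then there is an exactly envy-free allocation of all but $n\cdot 2^{O((\log nV)^{7/8})}$ goods, however many goods there are. For $V$ polynomial in $n$, this is $n^{1+o(1)}$. The overhead cannot be made polylogarithmic, since $n\cdot2^{\Omega(\sqrt{\log n})}$ unallocated goods can be necessary for $V=n$. As a consequence, for polynomial $V$, the largest singular value of the normalized utility matrix bounds the average value that must stay unallocated, up to a factor $n^{o(1)}$.

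## 1 Introduction

An allocation is *envy-free* if no agent prefers another agent's bundle to their own. Since indivisible goods need not admit such an allocation, worst-case theory has concentrated on relaxations, such as envy-freeness up to one good (EF1) or up to any good (EFX). Leaving some goods unallocated, or giving them to *charity*, has been a productive way to obtain EFX [8]. With $n$ agents, fewer than $n$ unallocated goods suffice [9].

Practice suggests asking for more. Exactly envy-free allocations exist in 71% of the instances on Spliddit [3]. Böhm, Bredereck, Gölz, Kaczmarczyk, and Szufa [6] place instances on a map whose coordinates are the two largest singular values of the utility matrix. The first tracks contention for goods, and the second tracks diversity among agents. Among their instances with three agents and six goods, envy-freeness fails mainly near the top of the map, where contention is high. They close by asking which assumptions are supported by practice, and how theory can turn them into stronger fairness guarantees.

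The available answers rely largely on diversity. Envy-free allocations are likely to exist when utilities are independent [10, 17] or independently perturbed [3]. They also exist when goods come in many copies, where the number of copies needed grows as distinct valuations become more alike [13, 15]. However, Böhm et al. find that independent utilities cover only a small part of their map. Moreover, nearly identical agents are a difficult case, because their bundles must have nearly identical values.

A different assumption holds by design in deployed systems: *agents report their utilities in points*. Does bounded precision alone guarantee exact envy-freeness with little charity? Some charity is needed, as $n-1$ identical goods show. Some bound on precision is needed too, since two identical agents with values $1,2,4,\dots$ cannot share anything without envy.

Earlier work on exactly envy-free partial allocations is mostly computational. Boehmer et al. [5] study how to repair a given allocation by donating goods. Bredereck et al. [7] show that deciding whether a nonempty envy-free allocation exists is strongly NP-hard, even for identical or ternary utilities. Algorithms and existence conditions are known when each agent receives at most one good [1, 14]. We are not aware of a published worst-case bound on the charity for general values in $\{0,\dots,V\}$. Known tools readily give $O(nV)$ and $n^2\operatorname{polylog}(nV)$, as we explain in Section 2. Both bounds are at least quadratic once $V\ge n$.

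### 1.1 Our Approach and Results

In Section 3, we show that $n\cdot2^{O((\log nV)^{7/8})}$ unallocated goods always suffice for additive utilities with values in $\{0,\dots,V\}$. For polynomial $V$, exact envy-freeness therefore needs only $n^{1+o(1)}$ goods of charity, and the exponent $1$ is optimal. The agents may be identical, nearly identical, or arbitrarily different.

Our proof removes envy one scale at a time. A market divides the agents into overlapping clusters. Agents outside a cluster do not want its bundles, while the agents who do want them nearly agree on a single function of the goods. We equalize this function and treat the remaining disagreement as a new instance with a smaller range of values.

The market is an entropy-smoothed relative of that of Hylland and Zeckhauser [16], and the clusters come from ball growing as in Awerbuch and Peleg [2]. Two further tools are credited in Section 2. Our contribution is a recursion that combines these tools while losing far less at each scale than it gains in precision.

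In Section 4, we show that $n\cdot2^{\Omega(\sqrt{\log n})}$ unallocated goods can be necessary for $V=n$. We then return to the map. For polynomial $V$, an instance's height on the map bounds the average value lost to charity up to a factor $n^{o(1)}$, whatever its horizontal position. This linear dependence on the height is best possible.

## 2 Preliminaries

There are $n\ge2$ agents and $m$ goods. Agent $i$ has a value $u_i(j)\in\{0,\dots,V\}$ for good $j$, where $V\ge1$, and $u_i(A)=\sum_{j\in A}u_i(j)$. A *partial allocation* consists of disjoint bundles $A_1,\dots,A_n$. It is *envy-free* if $u_i(A_i)\ge u_i(A_k)$ for all $i,k$. We write $\log$ for the binary logarithm.

Let $f(n,V)$ be the least number such that every instance, for every $m$, has an envy-free partial allocation leaving at most $f(n,V)$ goods unallocated. By additivity, the union of envy-free partial allocations on disjoint sets of goods is envy-free. To prove $f(n,V)<m_0$, it thus suffices to find a nonempty envy-free partial allocation within any $m_0$ goods.

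### 2.1 Matching Agents to Their Best Goods

Our first tool is the deletion procedure of Gan, Suksompong, and Voudouris [14], together with a count of the deletions.

**Lemma 1.** *Let each agent in a set $S$ weakly order a finite set $Y$, using at most $k$ indifference classes. Let $R\ge1$ be an integer with $|Y|>kR|S|$. After deleting at most $kR|S|$ elements, one can give the agents disjoint sets of $R$ elements, each from that agent's best remaining class.*

*Proof.* Suppose that the best remaining classes of the agents in some $I\subseteq S$ together contain fewer than $R|I|$ remaining elements. Delete these elements and repeat. Each agent in $I$ loses a class, so the sizes of the sets $I$ sum to at most $k|S|$. Hence at most $kR|S|<|Y|$ elements are deleted. When the process stops, Hall's theorem gives the assignment. ∎

Taking $R=1$ and $k=V+1$ gives $f(n,V)\le n(V+1)$.

### 2.2 Equalizing a Single Function

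A *sunflower* is a family of sets whose pairwise intersections all equal the same kernel. Removing the kernel leaves disjoint *petals*. Erdős and Rado [11] proved that any family of more than $B!\,(p-1)^B$ sets of size $B$ contains a sunflower with $p$ sets. Applying this to sets with equal sums is an idea of Erdős and Sárközy [12].

**Lemma 2.** *Let the elements of $Y$ have weights such that the $B$-element subsets of $Y$ have at most $2^{B^2}$ distinct sums. If $|Y|>B^22^B$, then $Y$ has at least $|Y|/(B^22^B)$ disjoint subsets with the same size $b\in[B]$ and the same sum.*

*Proof.* Let $p=\lceil |Y|/(B^22^B)\rceil\ge2$. Some sum is shared by at least $(|Y|/B)^B/2^{B^2}>B!\,(p-1)^B$ subsets. Take the petals of a sunflower among them. ∎

One could equalize all $n$ utilities in this way. For a suitable $k=O(n\log nV)$, the $k$-element sets have at most $(kV+1)^n\le2^k$ vectors of values. Any $(Cn\log k)^k$ sets of size $k$ contain a sunflower with $n$ sets, for an absolute constant $C$ [4]. This gives $f(n,V)=O(nk\log k)$, the quadratic bound mentioned above.

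## 3 Almost Linear Charity

**Theorem 1.** *There is an absolute constant $C$ with the following property. Every instance with $n\ge2$ additive agents and values in $\{0,\dots,V\}$ has an envy-free partial allocation, with bundles of equal size, that leaves at most*
$$n\cdot2^{C(\log nV)^{7/8}}$$
*goods unallocated.*

Because the bundles have equal size, adding a constant to all values does not affect envy. The theorem therefore extends to values in $\{-V,\dots,V\}$, that is, to mixtures of goods and chores. For goods, distributing the remainder by round robin gives a complete EF1 allocation that becomes exactly envy-free when this remainder is donated.

### 3.1 A Statement Suitable for Induction

Let $N=\max(nV,N_0)$ for a sufficiently large absolute constant $N_0$, and let $\ell=\log N$. We use the parameters
$$a=\lceil100\ell\rceil,\qquad \kappa=\frac1{10a},\qquad \gamma=\ell^{-2},\qquad B=\lceil\ell^{1/2}\rceil,\qquad E=\lceil\ell^{1/4}\rceil,$$
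$$G=2^B,\qquad K=G^3,\qquad \Lambda=N^{1/E},\qquad q_*=K^{2E},$$
$$\mu=4aq_*B!,\qquad \Gamma=320\,G^3\Lambda q_*^2,\qquad P=2^{\lceil\ell^{7/8}\rceil}.$$
We use three facts about their growth without further comment:

- Every fixed power of $\ell$ is $o(G)$.
- The numbers $G,K,\Lambda,q_*,\mu,\Gamma$ are $2^{O(\ell^{3/4})}$, so every fixed power of them is $o(P)$.
- Every fixed power of $P$ is $o(N)$.

Fix a set of at most $N^2$ goods. An *item* is a nonempty subset of these goods, so its values are integers in $[0,N^3]$. A *task* consists of a nonempty set $S$ of agents, a family $M$ of disjoint items, and a real *threshold* $t_i$ for each $i\in S$. It has *width at most $W$* if $u_i(j)\le t_i+W$ for all $i\in S$ and $j\in M$. Values may lie far below the threshold, which represents an outside option.

A *$Q$-solution* gives disjoint bundles of exactly $Q$ items to some agents of $S$, whom we call *served*. It must satisfy two conditions for every $i\in S$:

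- **(S1)** If some assigned bundle $A$ has $u_i(A)\ge Qt_i$, then $i$ is served and envies nobody.
- **(S2)** If $z\ge t_i$ and $u_i(j)\ge z$ for all but at most $\kappa|M|$ items, then $i$ is served and receives value at least $Qz$.

**Proposition 1.** *Let $d\ge0$ and $x\ge P^2$ be integers, and let $Q=x\mu^d$. Every task of width at most $P^{d/2}$ with $|M|\ge\Gamma^{d+1}Q|S|$ has a $Q$-solution.*

*Proof of Theorem 1.* Let $d=\lceil2\ell^{1/8}\rceil$, so that $P^{d/2}\ge V$. Let $Q=P^2\mu^d$ and
$$m_0=\lceil\Gamma^{d+1}Qn\rceil=n\cdot2^{O(\ell^{7/8})}\le N^2.$$
Take any $m_0$ goods as singleton items, with $S=[n]$ and all thresholds zero. Proposition 1 gives a $Q$-solution. By (S2) with $z=0$, everybody is served, and by (S1), nobody is envious. Repeat until fewer than $m_0$ goods remain. ∎

### 3.2 One Step of the Induction

The proof of Proposition 1 is in Appendix A. Each step has four parts.

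First, we group items into *high* and *low packs*. Changing the proportion of high packs in a bundle plays the role of money.

Second, we find prices at which each agent's smoothed demand is half high and half low, and no pack is demanded too much. We cluster the agents by the Hellinger distance between their demands.

Third, each cluster samples *blocks* of packs from a common demand. An agent's rescaled utility for a block is a function shared by the cluster plus a log-likelihood ratio. This ratio is very negative for agents outside the cluster.

Fourth, Lemma 2 equalizes the shared function, separately on high and on low blocks. Each cluster thereby yields two tasks whose width is smaller by a factor $\sqrt P$. We choose their bundle sizes so that all clusters offer the same budget, and recurse.

Tuning the budgets requires bundles made of many pieces, which is why $x\ge P^2$. Paying this factor at every step would cancel the gain in width. We pay it only once, because the induction lets us prescribe bundle sizes and each of the two tasks supplies a constant fraction of the bundle.

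## 4 Limits and Consequences for the Map

### 4.1 The Overhead Is Not Polylogarithmic

**Theorem 2.** *Let $s\ge1$ be an integer. If $n\ge2^{24s}$ and $V\ge2^{49s^2}$, then $f(n,V)\ge(2^s-1)n$. In particular, $f(n,n)\ge n\cdot2^{\Omega(\sqrt{\log n})}$ for large $n$.*

The proof is in Appendix B. Together, Theorems 1 and 2 show that, for $n\le V\le n^{O(1)}$,
$$n\cdot2^{\Omega((\log n)^{1/2})}\ \le\ f(n,V)\ \le\ n\cdot2^{O((\log n)^{7/8})}.$$

### 4.2 Height on the Map Bounds the Waste

Suppose that every agent values some good. As in [6], let $U$ be the utility matrix with rows rescaled to sum to one, and let $\sigma_1$ be its largest singular value. If $D$ is the set of unallocated goods, agent $i$ sees a fraction $w_i=u_i(D)/u_i([m])$ of the value go to charity. Define the *waste* as $(\frac1n\sum_iw_i^2)^{1/2}$, which is at least the average of the $w_i$.

**Corollary 1.** *Every such instance with values in $\{0,\dots,V\}$ has an envy-free partial allocation with waste at most $\sigma_1\cdot2^{O((\log nV)^{7/8})}$. In it, each agent $i$ has normalized utility at least $(1-w_i)/n$.*

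*Proof.* The waste equals $\|U\mathbf 1_D\|/\sqrt n\le\sigma_1\sqrt{|D|/n}$, so Theorem 1 gives the first claim. An agent without envy receives at least a $1/n$ share of the allocated value. ∎

For polynomial $V$ and fixed $\delta>0$, the waste thus tends to zero throughout the region $\sigma_1\le n^{-\delta}$. Since $\sigma_1\ge\sqrt{n/m}$ [6], this concerns instances with $m\ge n^{1+2\delta}$.

The linear dependence on $\sigma_1$ cannot be improved. Consider identical agents, $n-1$ large goods of value $n^2+1$, and $m'\le n^3$ small goods of value $n$. Envy-free bundles have equal values. Reducing modulo $n$ shows that they contain equally many large goods, and hence none. The waste is therefore at least the normalized value $w$ of the large goods, whereas
$$\sigma_1^2=n\|\vec u_1\|^2\le\frac{n(2n-1)}{(n-1)^2}\,w^2\le6w^2,$$
where $\vec u_1$ is the common row of $U$. As $m'$ varies, $w$ ranges from about $1$ to about $1/n$.

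## 5 Conclusion

For additive utilities with polynomially bounded integer values, exact envy-freeness requires only an almost linear number of unallocated goods. No randomness or diversity among the agents is needed.

The main limitation is that the result is asymptotic. Its constants are far too large to account for the small instances in [6]. The proof also uses Brouwer's theorem, and we do not claim an efficient algorithm. Finding one remains open, as does closing the gap between the exponents $1/2$ and $7/8$.

# Appendix

## A Deferred Details from Section 3

We prove Proposition 1 by induction on $d$.

Let $d=0$, so the width is at most $1$. For agent $i$, put all items of value below $t_i$ in one class, and order the others by value. This gives at most three classes. Apply Lemma 1 with $R=Q$.

If some assigned bundle is worth at least $Qt_i$, then an item of value at least $t_i$ remains. All of $i$'s items then have the largest remaining value, which proves (S1). Under the hypothesis of (S2), an item of value at least $z\ge t_i$ remains, because $3Q|S|<(1-\kappa)|M|$. This proves (S2).

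Now let $d\ge1$ and $W=P^{d/2}$. Set
$$R=\left\lfloor\frac{|M|}{G|S|}\right\rfloor,\qquad R'=\left\lfloor\frac{R}{80\Lambda q_*^2}\right\rfloor.$$
The assumption on $|M|$ and the definition of $\Gamma$ give
$$N^2\ge R\ge R'\ge G^2\Gamma^dQ\ge P^2.\tag{1}$$

### A.1 High and Low Packs

A *pack* is a set of $a$ items. For an integer $z\in[0,aN^3]$, the *grid around $z$* partitions the integers as follows. The number $z$ forms its own class. Two other integers share a class if they lie on the same side of $z$ and their distances from $z$ lie in the same interval $[(1+\gamma)^k,(1+\gamma)^{k+1})$. Only $O(\ell^3)$ classes meet $[0,N^3]$. If $v\le y$ share a class, then
$$y-v\le\gamma|y-z|.\tag{2}$$

**High packs.** Let $z_i$ be an integer median of $u_i$ on $M$. Apply Lemma 1 with $aR$ items per agent, where $i$ orders the items by the grid around $z_i$. The deleted and assigned items together number $O(\ell^3)\,aR|S|\le|M|/100$. Let $y_i$ be $i$'s largest value for an undeleted item, so $y_i\ge z_i$. Cut the items assigned to $i$ into $R$ packs, called $i$'s *own high packs*.

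**Low packs.** Split the items that were neither deleted nor assigned into packs uniformly at random, discarding fewer than $a$ items. This gives at least $0.98|M|/a$ packs.

For each $i$, at least a $0.49$ fraction of the items being split have value at most $z_i$. By Hoeffding's inequality for sampling without replacement, a given pack contains fewer than $a/3$ such items with probability at most $e^{-0.045a}\le N^{-6}$. There are at most $N^3$ pairs of an agent and a pack. We can therefore fix a split in which every pack is worth at most $a\,(z_i+\frac23(y_i-z_i))$ to every $i\in S$.

Apply Lemma 1 to these packs with $R$ packs per agent, where $i$ uses the grid around $az_i$. This deletes $O(\ell^3)R|S|\le|M|/(10a)$ packs and gives each agent $R$ *own low packs*. Let $ay_i'$ be $i$'s largest value for a pack not deleted in this application, and let $g_i=y_i-y_i'$.

By the choice of the split, $g_i\ge(y_i-z_i)/3\ge0$. We also have $|y_i'-z_i|\le2g_i$, since $y_i'-z_i\le\frac23(y_i-z_i)$ and $z_i-y_i'\le g_i$. Every $i\in S$ thus satisfies:

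- **(F1)** Every high pack is worth at most $ay_i$, and every low pack at most $ay_i'$.
- **(F2)** Its own high packs are worth at least $a(y_i-3\gamma g_i)$, and its own low packs at least $a(y_i'-3\gamma g_i)$.
- **(F3)** If the hypothesis of (S2) holds for $z$, then $y_i'\ge z$.

Fact (F2) follows from (2). For (F3), at most $\kappa|M|=|M|/(10a)$ packs of the split contain an item of value below $z$, and at most as many were deleted. Some undeleted pack therefore contains no such item.

We distinguish three kinds of agents. A *flat* agent has $g_i=0$ and receives $Q/a$ of its own low packs, which is possible by (1). An *uninterested* agent has $g_i>4W$ and is not served. The other agents are *active*. We will prove the following claim.

**Claim.** *The active agents can be given disjoint bundles of $Q/a$ packs, using only own packs of active agents, such that:*

1. *at least 40% of the packs in each bundle are low;*
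2. *no active agent envies another;*
3. *each active agent $i$ receives value at least $Qy_i'$.*

The Claim completes the induction. A flat agent receives $Qy_i=Qy_i'$, which is the most that any bundle can be worth. An active agent does not envy a flat agent, by (F1) and part 3. Both kinds therefore satisfy (S1), and they satisfy (S2) by (F3).

An uninterested agent values every bundle at no more than $Q(y_i-0.4g_i)<Qt_i$, since $y_i\le t_i+W$. Thus (S1) is vacuous. So is (S2), because its hypothesis and (F3) would give $g_i\le W$.

It remains to prove the Claim. From now on, all agents are active, and we may assume that there is at least one.

### A.2 Prices

Let $H$ and $L$ be the sets of own high and own low packs of the active agents. For a pack $j\in H\cup L$, put
$$v_i(j)=\frac{u_i(j)-ay_i'}{ag_i}.$$
By (F1), $v_i\le1$ on $H$ and $v_i\le0$ on $L$. By (F2), $i$'s own packs are within $3\gamma$ of these bounds.

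Given $\tau_j\in[0,0.01]$ and $\beta_i\in[\frac12,2]$, define prices and demands by
$$p_j=\mathbf 1_H(j)+\tau_j,\qquad \nu_i(j)=\frac{\exp\big(P(\beta_iv_i(j)-p_j)\big)}{Z_i},$$
where $Z_i$ makes $\nu_i$ a probability distribution on $H\cup L$. We call $\beta_iv_i(j)-p_j$ the *surplus* of $j$.

**Lemma 3.** *There are $\tau,\beta$ such that $\nu_i(H)=\frac12$ for all $i$ and $\sum_i\nu_i(j)\le4/R$ for all $j$.*

*Proof.* Consider the continuous map
$$\tau_j\mapsto\tau_j+\sum_i\nu_i(j)-\frac4R,\qquad \beta_i\mapsto\beta_i+\frac12-\nu_i(H),$$
with each coordinate clipped to its interval. By Brouwer's theorem, it has a fixed point.

Suppose that $\beta_i=2$ there. An own high pack has surplus at least $\frac12$, and all low packs have surplus at most $0$. Since $e^{P/2}>N^2$, we get $\nu_i(H)>\frac12$, so $\beta_i$ is not fixed. If $\beta_i=\frac12$, all high packs have surplus at most $-\frac12$, and an own low pack has surplus at least $-\frac14$. Then $\nu_i(H)<\frac12$, and again $\beta_i$ is not fixed. Hence $\beta_i$ is interior and $\nu_i(H)=\frac12$.

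At the fixed point, the total demand for $j$ is at most $4/R$ if $\tau_j<0.01$, and at least $4/R$ if $\tau_j>0$. Let
$$Y_k=\{j:\tau_j\ge0.01-8\gamma k\}.$$
It suffices to show that $Y_0$ is empty.

Fix an integer $0\le k\le3\ell$, so that $\tau_j>0$ on $Y_k$. Let $I_k$ consist of the agents whose own high packs all lie in $Y_{k+1}$, or whose own low packs all do. Take $i\notin I_k$ and $j\in Y_k$. Agent $i$ has an own pack of the same kind as $j$ outside $Y_{k+1}$. Its surplus exceeds that of $j$ by at least $8\gamma-6\gamma$, so $\nu_i(j)\le e^{-2\gamma P}$. Summing the demand over $Y_k$ gives
$$\frac4R|Y_k|\le|I_k|+Ne^{-2\gamma P}|Y_k|\le|I_k|+\frac2R|Y_k|.$$
Since different agents own different packs, $|Y_{k+1}|\ge R|I_k|\ge2|Y_k|$. If $Y_0$ were nonempty, there would be at least $2^{3\ell}>N^2$ packs, a contradiction. ∎

Fix these $\tau$ and $\beta$, and define
$$U_i(j)=P\beta_iv_i(j)-\ln Z_i=\ln\nu_i(j)+Pp_j.$$
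This is an increasing affine function of $u_i(j)$, with slope
$$\frac{P\beta_i}{ag_i}\ge\frac{P}{8aW}.\tag{3}$$
Extended additively, $U_i$ ranks bundles with equally many packs exactly as $u_i$ does.

We will give every agent a bundle with $U_i\ge\Theta$, where $\Theta=PQ/(2a)$. This implies part 3 of the Claim. Indeed, an own low pack shows that $\ln Z_i\ge-P(6\gamma+0.01)>-P/2$. A bundle of $Q/a$ packs with $U_i\ge\Theta$ therefore has positive total $v_i$.

### A.3 Clusters

Let $h(\nu,\nu')=\|\sqrt\nu-\sqrt{\nu'}\|_2$ be the Hellinger distance. Let $\operatorname{Ball}(i,r)$ be the set of agents $k$ with $h(\nu_i,\nu_k)\le r$.

For $e=0,\dots,E$, the sizes $|\operatorname{Ball}(i,K^{-e})|$ lie between $1$ and $N$. Each agent thus has a radius $r_i\in\{K^{-1},\dots,K^{-E}\}$ with
$$|\operatorname{Ball}(i,Kr_i)|\le\Lambda\,|\operatorname{Ball}(i,r_i)|.$$
Go through the agents in order of nonincreasing radius. Make $i$ a *center* if $\operatorname{Ball}(i,r_i)$ is disjoint from $\operatorname{Ball}(c,r_c)$ for all earlier centers $c$. Call $i$ *close* to a center $c$ if $h(\nu_i,\nu_c)\le2r_c$. By construction, every agent is close to some center.

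For a center $c$, let $S_c=\operatorname{Ball}(c,Kr_c)$, which contains all agents close to $c$. Let $\rho_c$ be the average of $\nu_i$ over $i\in\operatorname{Ball}(c,r_c)$, so that $\rho_c(H)=\frac12$. The small balls are disjoint, so Lemma 3 gives
$$\sum_c|S_c|\,\rho_c(j)\le\frac{4\Lambda}R\quad\text{for all }j.\tag{4}$$

Let $q_c=1/(Kr_c^2)$, which is an integer dividing $q_*$. For $X\in\{H,L\}$, put
$$\delta_{ic}^X=\sum_{j\in X}\big(\sqrt{\nu_i(j)}-\sqrt{\rho_c(j)}\big)^2.$$
Concavity of the square root gives $h(\nu_c,\rho_c)\le r_c$. By the triangle inequality,
$$q_c(\delta^H_{ic}+\delta^L_{ic})\le\frac9K\ \text{ if $i$ is close to $c$},\qquad q_c(\delta^H_{ic}+\delta^L_{ic})\ge\frac K2\ \text{ if } i\notin S_c.\tag{5}$$

Finally, write $U_i=\phi_c+\lambda_{ic}$, where
$$\phi_c(j)=\ln\rho_c(j)+Pp_j,\qquad \lambda_{ic}(j)=\ln\frac{\nu_i(j)}{\rho_c(j)}.$$
We extend both functions additively. The function $\phi_c$ does not depend on $i$.

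### A.4 Blocks

For each center $c$ and each $X\in\{H,L\}$, draw $T_c=R'|S_c|$ *blocks*. Each block consists of $q_c$ packs drawn from $\rho_c$ conditioned on $X$. All draws are independent and made in a fixed order. A block is *fresh* if none of its draws repeats an earlier draw for $c$ or any draw for another center. Fresh blocks consist of distinct packs and are pairwise disjoint.

**Lemma 4.** *With positive probability, the following hold for the blocks of every pair $(c,X)$.*

1. *At least $T_c/2$ blocks are fresh.*
2. *Every drawn pack $j$ satisfies $|\phi_c(j)-P\mathbf 1_H(j)|\le P/50$.*
3. *Every block $F$ satisfies $\lambda_{ic}(F)\le10\ell-q_c\delta_{ic}^X$ for all agents $i$.*
4. *If $i$ is close to $c$, at most $252T_c/K$ blocks $F$ have $\lambda_{ic}(F)<-1$.*

*Proof.* By (4), the expected number of draws of any one pack is at most
$$\frac{8\Lambda R'q_*}{R}\le\eta:=\frac1{10q_*}.$$
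In particular, there are at most $N^2$ draws in total. Fix $(c,X)$. Write $T=T_c$ and $q=q_c$, and let $\rho$ be $\rho_c$ conditioned on $X$. By (1), $T\ge P^2$.

*Part 1.* We have $\rho(j)\le\eta/(Tq)$ for every $j$. Sum $\rho(j)$ over all draws $j$ made for other centers. The terms are independent, lie in $[0,\eta/(Tq)]$, and have total mean at most $\eta$. By a Chernoff bound, the sum is at most $2\eta$, except with probability $e^{-Tq/3}$.

Condition on such an outcome. The draws for $(c,X)$ always have total $\rho$-mass at most $\eta$. Given the earlier blocks, each block therefore fails to be fresh with probability at most $3\eta q\le0.3$. By Azuma's inequality, at least half the blocks are fresh, except with probability $e^{-\Omega(T)}$.

*Part 2.* A draw has $\rho_c(j)<N^{-5}$ with probability at most $2N^{-3}$. Otherwise, $\phi_c(j)-P\mathbf 1_H(j)$ lies in $[-4\ell,P/100]$.

*Part 3.* Write $\lambda=\lambda_{ic}(F)$ and $\delta=\delta^X_{ic}$. Since $\nu_i(X)=\rho_c(X)=\frac12$,
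$$\mathbb E\,e^{\lambda}=1,\qquad \mathbb E\,e^{\lambda/2}=\Big(2\sum_{j\in X}\sqrt{\nu_i(j)\rho_c(j)}\Big)^q=(1-\delta)^q.$$
Markov's inequality gives $\Pr[\lambda>10\ell-q\delta]\le e^{-5\ell}\le N^{-7}$.

*Part 4.* By the same identities and (5),
$$\mathbb E\,(1-e^{\lambda/2})^2=2-2(1-\delta)^q\le2q\delta\le18/K.$$
Since $(1-e^{-1/2})^2>\frac17$, we get $\Pr[\lambda<-1]\le126/K$. By a Chernoff bound, part 4 fails for a given agent with probability at most $e^{-42T/K}$.

A union bound over centers, agents, blocks, and draws gives a total failure probability of $O(1/N)$. ∎

Fix an outcome with these properties.

### A.5 The Recursive Tasks

Fix a center $c$ and write $q=q_c$. For a set $A$ of blocks, let $\bar U_i(A)$ be the average of $U_i$ per block.

**Items.** Give each fresh block $F$ of $(c,X)$ the weight $\lfloor\phi_c(F)\rfloor$. By Lemma 4(2), sets of $B$ blocks have $O(BqP)\le N\le2^{B^2}$ distinct sums. Lemmas 2 and 4(1) give a family $M_c^X$ of disjoint petals with
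$$|M_c^X|\ge\frac{T_c}{2B^2G}\ge\frac{T_c}{G^2}\ge\Gamma^dQ|S_c|,\tag{6}$$
where the last step uses (1). All these petals contain the same number $b^X\in[B]$ of blocks and have the same average weight $\omega^X$ per block. By Lemma 4(2),
$$|\omega^H-qP|\le qP/40,\qquad|\omega^L|\le qP/40.\tag{7}$$

The average of $\phi_c$ over the blocks of a petal lies in $[\omega^X,\omega^X+1)$. By Lemma 4(3), every petal $A\in M_c^X$ and every agent $i$ satisfy
$$\bar U_i(A)\le\omega^X+11\ell-q\delta_{ic}^X.\tag{8}$$
If $i$ is close to $c$, then by Lemma 4(4) and (6), at most a fraction $252G^2/K\le\kappa$ of the petals contain a block with $\lambda_{ic}<-1$. Hence
$$\bar U_i(A)\ge\omega^X-1\quad\text{for all but at most }\kappa|M_c^X|\text{ petals }A.\tag{9}$$

**Thresholds.** Form a task with agents $S_c$ and items $M_c^X$, viewing each petal as a set of goods. On these items, $\bar U_i$ is an increasing affine function of $u_i$. Let $i$'s threshold be the value of $u_i$ that corresponds to $\bar U_i=\omega^X-30\ell$. By (3) and (8), the task has width at most
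$$41\ell\cdot B\cdot\frac{8aW}{P}\le\frac W{\sqrt P}=P^{(d-1)/2}.$$

**Bundle sizes.** Choose nonnegative integers $x_H+x_L=x$ such that the shares $\theta_X=x_X/x$ satisfy
$$\frac{qP}2+1\le\theta_H\omega^H+\theta_L\omega^L\le\frac{qP}2+2.\tag{10}$$
This is possible by (7): as $x_H$ goes from $0$ to $x$, the middle expression crosses this interval in steps of size at most $2qP/x\le1$. Moreover, (7) and (10) imply $\theta_H,\theta_L\in[0.4,0.6]$.

Prescribe the bundle size
$$Q^X=\frac{x_X\,\mu}{aqb^X}\cdot\mu^{d-1}.$$
By the definition of $\mu$, the number $\mu/(aqb^X)$ is an integer and at least $4$. The coefficient of $\mu^{d-1}$ is therefore an integer and at least $1.6x\ge P^2$. Also $Q^X\le Q$, so (6) provides enough items. By the induction hypothesis, the task has a $Q^X$-solution.

### A.6 Proof of the Claim

If agent $k$ is served in both tasks of center $c$, let the *offer* $A_{c,k}$ be the union of its two bundles. Its $X$-part has $Q^Xb^Xq=\theta_XQ/a$ packs. Thus every offer has $Q/a$ packs, at least 40% of which are low, and all offers are pairwise disjoint. For an offer of center $c$, the inequality $U_i\ge\Theta$ is equivalent to $\bar U_i\ge q_cP/2$.

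Every agent $i$ has an offer with $U_i\ge\Theta$. To see this, let $i$ be close to $c$. By (9) and (S2), $i$ is served in both tasks of $c$, and its $X$-part has $\bar U_i\ge\omega^X-1$. By (10), the offer has $\bar U_i\ge q_cP/2$.

Give each agent its favorite among its own offers, and discard the others. Part 1 of the Claim holds by construction, and part 3 follows from Section A.2.

For part 2, suppose that agent $k$ receives $A_{c,k}$, and consider another agent $i$. If $U_i(A_{c,k})<\Theta$, then $i$ does not envy $k$. So assume that $\bar U_i(A_{c,k})\ge q_cP/2$.

First, $i$ belongs to $S_c$. Otherwise, (5), (8), and (10) would give
$$\bar U_i(A_{c,k})\le\frac{q_cP}2+2+11\ell-0.4\cdot\frac K2<\frac{q_cP}2.$$

Second, both parts of $A_{c,k}$ reach $i$'s threshold in their tasks. If one part had $\bar U_i<\omega^X-30\ell$, then (8) for the other part and (10) would give
$$\bar U_i(A_{c,k})\le\frac{q_cP}2+2-0.4\cdot30\ell+0.6\cdot11\ell<\frac{q_cP}2.$$

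By (S1), agent $i$ is therefore served in both tasks of $c$ and envies nobody in either. So the offer $A_{c,i}$ exists and satisfies $u_i(A_{c,i})\ge u_i(A_{c,k})$. Since $i$ receives its favorite offer, it does not envy $k$. This proves the Claim and Proposition 1. ∎

## B Deferred Details from Section 4

*Proof of Theorem 2.* Let $k=3s$, and let $m$ be the largest multiple of $2^{8k}$ that is at most $2^sn$. Since $n\ge2^{8k}$, we have $m\ge(2^s-1)n$. We construct an instance with $m$ goods whose only envy-free partial allocation is empty.

**The instance.** Label the goods by binary arrays with $k$ rows and $8$ columns, using each array equally often. Take a tree of depth $k$ in which each internal node has $16$ children, indexed by $(e,b)\in[8]\times\{0,1\}$.

Each node $v$ has a *region* $X_v$ of goods. The region of the root contains all goods. If $v$ has depth $d$, the region of its child $(e,b)$ consists of the goods in $X_v$ whose bit in row $d+1$ and column $e$ equals $b$.

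Spread the agents as evenly as possible over the leaves. Each leaf receives at least $n2^{-12s-1}$ agents. For an agent whose path from the root is $v_0,\dots,v_k$, let $T_0$ be the set of all goods. For $0\le d<k$ and $e\in[8]$, let $T_{8d+e}$ be the region of the child $(e,1)$ of $v_d$. With $\Delta=2^s+1$, this agent's utility is
$$u(A)=\sum_{h=0}^{8k}\Delta^{8k-h}\,|A\cap T_h|.$$
Each good has value less than $2\Delta^{8k}\le2^{49s^2}\le V$.

**Envy-freeness forces equal counts.** Take an envy-free partial allocation. A smallest bundle has some size $c\le2^s<\Delta$, so its owner values it at less than $(c+1)\Delta^{8k}$. This owner would envy any larger bundle, so all bundles have size $c$.

The counts $|A\cap T_h|$ are therefore the digits of $u(A)$ in base $\Delta$. Two agents below a node $v$ of depth $d<k$ share the sets $T_0,\dots,T_{8d+8}$. Their bundles agree on these digits, since otherwise the first difference would make one of them envious.

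By induction on the depth, all agents below $v$ hold the same number $c(v)$ of goods from $X_v$. Moreover, for each child $v'$ of $v$, all agents below $v$ hold exactly $c(v')$ goods from $X_{v'}$.

**The counts must be zero.** Suppose that $c>0$. We walk down from the root while keeping $c(v)>0$. At a node $v$ of depth $d$, there are two cases.

- For some $e$, both children $(e,0)$ and $(e,1)$ have positive counts. Move to the one with the smaller count, which is at most $c(v)/2$. This fixes one bit in row $d+1$.
- Otherwise, all goods of $X_v$ held by agents below $v$ agree on all eight bits of row $d+1$. Move to any child with a positive count.

Since $c\le2^s$, the first case occurs at most $s$ times. Every agent at the final leaf holds a good from the leaf's region, and all these goods agree on at least $s+8\cdot2s=17s$ bits. At most $m2^{-17s}\le n2^{-16s}$ goods have these bits, which is fewer than the number of agents at the leaf. This contradiction shows that $c=0$.

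For the last statement of the theorem, take $s=\lfloor\sqrt{\log n}/7\rfloor$. ∎
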